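# Decision Making with Memory Constraints: A Short Proof of the Long Run Results

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker chooses repeatedly among finitely many actions whose payoffs are i.i.d. over time and take finitely many values. She plays the action with the highest weighted average of past payoffs, except for mistakes made with probability $\varepsilon$. I derive the two long run results of Vostroknutov (2007) from one counting identity. If the weights concentrate on recent payoffs, she almost surely settles on maximin actions when $\varepsilon=0$, and plays them in all but a long run fraction $O(\varepsilon)$ of periods otherwise. If the largest weight tends to zero, $0<\varepsilon<1$, and a single action has the highest expected payoff, its frequency tends to $1-\varepsilon$ in probability. An example shows that the last statement cannot be strengthened to almost sure or period by period convergence without further assumptions on the weights.

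*JEL classification: D83.*

*Keywords: Adaptive learning, maximin, weighted averages, bandit problem.*

## 1 Introduction

An agent who knows little about her environment may simply rank actions by the payoffs she remembers. Vostroknutov (2007) describes where this leads: a short memory selects the maximin action, even with rare mistakes, while a long memory combined with mistakes selects the action with the highest expected payoff. This paper gives a short proof of both halves of that theorem.¹

The model and the maximin result without mistakes go back to Sarin and Vahid (1999) and Sarin (2000). Vostroknutov relies on the proof of the former. To add mistakes, he classifies the recurrent classes of a Markov chain of memories, checks that its perturbation is regular, and applies a theorem of Young (1998). This covers finite memory, and an approximation argument is sketched for infinite memory. For long memory he uses the limit theorem for asymptotically negligible triangular arrays and the Lévy–Khinchin representation.

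Here both halves follow by counting the plays of one action. With short memory, a positive fraction of the plays of a non-maximin action must be mistakes, so the action is as rare as mistakes are, up to a constant. With long memory, mistakes prevent any assessment from staying in force for long, so errors that are small on average over plays are also small on average over periods. The only limit theorem needed is the law of large numbers for coin tosses. Finite and infinite memory are treated together, and the bounds are explicit.

The ingredients have precedents. That a run of worst payoffs discredits an action is the idea of Sarin and Vahid, also used by Vostroknutov. It is related to the hot stove effect of Denrell and March (2001). The weak law for weighted averages is classical (Pruitt, 1966), and the variance bound behind it appears in Section 4.2 of Vostroknutov (2007). Drawing payoffs in advance and summing over plays are standard in bandit theory (Lattimore and Szepesvári, 2020), as is dividing by the probability of a play (for example, Agrawal and Goyal, 2013). The contribution is to show that these devices suffice for the whole theorem, including robustness to mistakes.

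The long memory result needs one clarification. Vostroknutov's Proposition 3.3 names no mode of convergence. Its proof shows that the assessment after $n$ plays converges in probability, and infers that the best action is eventually preferred. I recover this convergence and prove the conclusion about choices as a statement on frequencies, for all the weights he allows. I also show that the stronger readings are false: the best action need not be preferred from some period on, and the probability of playing it in period $t$ need not tend to $1-\varepsilon$.

Section 2 sets up the model, and Section 3 contains the entire proof of the theorem. Section 4 examines the mode of convergence, with proofs in the Appendix. Section 5 concludes.

¹ A short version was published as Vostroknutov (2012), of which I have seen only the abstract. All comparisons and statement numbers refer to the 2007 paper.

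## 2 The Model

There are $J\ge2$ actions and periods $t=0,1,\dots$. The states of the world are i.i.d. draws from a finite set $\Omega$, from which states of probability zero have been removed. Action $i$ pays $u(i,\omega)$ in state $\omega$. Its payoff has mean $E_i$, smallest value $u^i_{\min}$ and largest value $u^i_{\max}$. Let $p_i>0$ be the probability of $u^i_{\min}$, and put
$$v=\max_i u^i_{\min},\qquad D=\max_i\,(u^i_{\max}-u^i_{\min}).$$
Action $i$ is *maximin* if $u^i_{\min}=v$, and *best* if $E_i=\max_jE_j$.

Let $X_{in}$ be the payoff from the $n$th play of $i$. Each play reveals one fresh draw from the distribution of the chosen action. We may therefore draw all the $X_{in}$ in advance, independently of each other and of the mistakes, without changing the law of choices and observed payoffs.

The decision maker has initial assessments $\alpha_i(0)\in[u^i_{\min},u^i_{\max}]$ and a fixed array of weights $\lambda_{nk}\ge0$ with $\sum_{k=0}^n\lambda_{nk}=1$. After $n$ plays of $i$, she assesses it at
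$$S_i(n)=\lambda_{nn}\alpha_i(0)+\sum_{k=0}^{n-1}\lambda_{nk}X_{i,n-k}\ \in\ [u^i_{\min},u^i_{\max}].$$
If $N_i(t)$ counts the plays of $i$ before period $t$, her assessment in that period is $\alpha_i(t)=S_i(N_i(t))$.

Her *favorite* $g_t$ is the action with the highest assessment, with ties broken in a fixed order. The action played, $a_t$, equals $g_t$ with probability $1-\varepsilon$, where $0\le\varepsilon<1$. Otherwise she makes a *mistake* and picks uniformly among the other actions. The number $M(T)$ of mistakes before period $T$ satisfies $M(T)/T\to\varepsilon$ almost surely.

The theorem concerns Vostroknutov's first two classes of weights. Nothing is claimed for other arrays.

**Case I.** For each $\delta>0$ there is an $m\ge1$ such that $\sum_{k<m}\lambda_{nk}\ge1-\delta$ for all $n\ge m$.

**Case II.** The largest weight $\lambda_n^*=\max_k\lambda_{nk}$ tends to zero.

In the *finite memory model*, fixed weights are applied to the last $m$ payoffs of each action, and the memory starts with $m$ copies of a possible payoff $\alpha_i(0)$. This is an instance of Case I.

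## 3 Long Run Behavior

The successive plays of action $i$ are made at the assessments $S_i(0),S_i(1),\dots$. Hence, for every function $f$,
$$\sum_{t<T}\mathbf 1\{a_t=i\}\,f(\alpha_i(t))=\sum_{n<N_i(T)}f(S_i(n)).\tag{1}$$
Each half of the theorem comes from one choice of $f$.

### 3.1 The Maximin Result

**Proposition 3.1** *Let the weights belong to Case I. There is a constant $C$, independent of $\varepsilon$, such that almost surely:*

*(a) if $\varepsilon=0$, only maximin actions are played from some period on;*

*(b) in general, $\limsup_{T\to\infty}\frac1T\,\#\{t<T: a_t\text{ is not maximin}\}\le C\varepsilon$.*

**Proof.** Fix a non-maximin action $i$. Choose $\delta>0$ with $u^i_{\min}+\delta D<v$, and take $m$ from the definition of Case I. If the $m$ payoffs $X_{i,n-m+1},\dots,X_{in}$ all equal $u^i_{\min}$, then
$$S_i(n)\le u^i_{\min}+\delta D<v.$$
For $n=m,2m,3m,\dots$ these runs are independent events of probability $p_i^m$. Let $L(N)$ count the $n<N$ with $S_i(n)<v$. By the law of large numbers, almost surely
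$$\liminf_{N\to\infty}\frac{L(N)}N\ge\rho_i:=\frac{p_i^m}{m}>0.\tag{2}$$

A maximin action is never assessed below $v$, so playing $i$ when $\alpha_i(t)<v$ is a mistake. Identity (1) with $f(x)=\mathbf 1\{x<v\}$ thus gives
$$L(N_i(T))\le M(T).\tag{3}$$

If $\varepsilon=0$, the right side is zero, and (2) forces $N_i(T)$ to stay bounded. This proves (a). For any $\varepsilon$, either $N_i(T)$ stays bounded, or it tends to infinity and (2) applies to the left side of (3). In both cases $\limsup_T N_i(T)/T\le\varepsilon/\rho_i$. Summing over non-maximin actions proves (b) with $C=\sum_i1/\rho_i$. ■

This contains Vostroknutov's Propositions 2.2 and 3.2, and robustness to mistakes for every Case I array. For finite memory he expresses robustness through stationary distributions. That form follows at once.

**Corollary 3.2** *In the finite memory model with $0<\varepsilon<1$, the chain of memories has a unique stationary distribution $\mu^\varepsilon$. It gives probability at most $(C+1)\varepsilon$ to the memories whose favorite is not maximin. Any limit of $\mu^\varepsilon$ as $\varepsilon\to0$ therefore gives them probability zero.*

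**Proof.** Any memory can be written in $Jm$ periods with positive probability, so the chain is finite and irreducible. Such a chain has a unique stationary distribution, which equals its long run frequencies. A period with a non-maximin favorite contains either a non-maximin play or a mistake. Now apply Proposition 3.1(b). ■

### 3.2 The Expected Payoff Result

**Proposition 3.3** *Let the weights belong to Case II and let $0<\varepsilon<1$. Then $S_i(n)\to E_i$ in mean square for every $i$, and*
$$\frac1T\sum_{t<T}P(g_t\text{ is not best})\to0.$$
*If action 1 is the only best action, then $N_1(T)/T\to1-\varepsilon$ in probability.*

**Proof.** Take $f(x)=(x-E_i)^2$. When $f(S_i(n))$ is expanded, the cross terms have mean zero by independence. Therefore
$$\mathbb E f(S_i(n))\le D^2\sum_k\lambda_{nk}^2\le D^2\lambda_n^*\to0.$$

The history before period $t$ determines $\alpha_i(t)$. Given this history, action $i$ is played with probability at least $q=\min\{1-\varepsilon,\ \varepsilon/(J-1)\}>0$. Take expectations in (1) and use $N_i(T)\le T$:
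$$q\sum_{t<T}\mathbb E(\alpha_i(t)-E_i)^2\ \le\ \sum_{n<T}\mathbb E f(S_i(n))\ \le\ D^2\sum_{n<T}\lambda_n^*.$$

We may assume that some action is not best. Let $\Delta>0$ be the gap between the highest mean and the highest mean of such an action. If $g_t$ is not best, some assessment is at least $\Delta/2$ away from its mean $E_i$. Markov's inequality gives
$$\frac1T\sum_{t<T}P(g_t\text{ is not best})\le\frac{4JD^2}{q\Delta^2}\cdot\frac1T\sum_{n<T}\lambda_n^*\ \to\ 0.\tag{4}$$

Finally, when $g_t=1$, action 1 is played exactly if there is no mistake. So $N_1(T)$ differs from $T-M(T)$ by at most $\#\{t<T:g_t\ne1\}$, and the last claim follows from (4). ■

This completes the proof of the theorem.

## 4 Mode of Convergence

Suppose action 1 is the only best action. By (4), $P(a_t=1)$ is within any given distance of $1-\varepsilon$ outside a set of periods of density zero. The next result shows that these exceptional periods can really occur, and that the frequency need not converge almost surely.

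**Proposition 4.1** *There are a Case II array and a problem with two actions, of which only action 1 is best, such that for every $0<\varepsilon<1/3$:*

*(a) $P(a_t=1)\to\varepsilon$ along a deterministic sequence of periods;*

*(b) almost surely $\liminf_T N_1(T)/T\le\varepsilon$, and action 2 is the favorite infinitely often.*

**Proof.** See Appendix 6.1.

Limit theorems need not survive the passage to a random sample size (Anscombe, 1952). Here the sample size $N_1(t)$ slows down exactly when action 1 is underestimated, an effect studied for ordinary averages by Haupt and Narayanan (2022). The example offers many independent chances of underestimation. They are spaced so that the first one to occur is still in force at a prescribed date.

Either of two further assumptions restores convergence period by period.

**Proposition 4.2** *Let the weights belong to Case II, let $0<\varepsilon<1$, and let action 1 be the only best action.*

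*(a) If $\lambda_n^*\log n\to0$, then almost surely $g_t=1$ for all large $t$.*

*(b) If older payoffs never weigh more, that is, $\lambda_{n0}\ge\dots\ge\lambda_{n,n-1}$ for all $n$, then $P(g_t=1)\to1$.*

*In both cases $P(a_t=1)\to1-\varepsilon$.*

**Proof.** See Appendix 6.1.

## 5 Conclusion

Both kinds of long run behavior can be read off identity (1). Applied to the indicator of an assessment below the maximin payoff, it bounds non-maximin plays by a multiple of the number of mistakes in Case I. Applied to the squared error, it turns accuracy over plays into accuracy over periods in Case II, provided mistakes occur. For general Case II weights this is a result about frequencies, and predictions for each late period require more of the weights.

## 6 Appendix

### 6.1 Proofs

**Proof of Proposition 4.1.** Action 1 pays 0 or 1 with equal probability, and $\alpha_1(0)=1$. Action 2 pays a constant $c\in(0,1/2)$, taken irrational to avoid ties.

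*The weights.* Let $R_\ell=8^{3^\ell}$, so that $R_{\ell-1}=R_\ell^{1/3}$, and let $w_\ell=\lfloor\log_2\ell\rfloor$. Stage $\ell\ge2$ consists of the *revision points*
$$R_\ell(1-2^{-k}),\qquad k=1,\dots,3^\ell.$$
When the number of plays reaches a revision point of stage $\ell$, the assessment becomes the average of the last $w_\ell$ payoffs. It then stays fixed until the next revision point.

Formally, if the last revision point $r\le n$ belongs to stage $\ell$, set $\lambda_{nj}=1/w_\ell$ for $n-r\le j<n-r+w_\ell$, and set the other weights to zero. Before the first revision point, set $\lambda_{nn}=1$. Since $w_\ell\to\infty$, the array belongs to Case II.

Call a revision *low* if it sets the assessment of action 1 below $c$. Different revisions use disjoint sets of payoffs, so they are independent. A revision of stage $\ell$ is low with probability at least $2^{-w_\ell}\ge1/\ell$. This probability tends to zero by the law of large numbers.

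*Waiting times.* Let $\tau_n$ be the first $t$ with $N_1(t)=n$. Condition on the payoff sequence $X=(X_{1n})_n$. Then the increments $\tau_{n+1}-\tau_n$ are independent geometric variables. Their mean is $1/\varepsilon$ if $S_1(n)<c$ and $1/(1-\varepsilon)$ otherwise, and their variance is at most $\varepsilon^{-2}$.

Write $\bar\tau_n=\mathbb E[\tau_n\mid X]$ and $R=R_\ell$. For $n\le R$, Chebyshev's inequality gives
$$P\big(|\tau_n-\bar\tau_n|>R^{3/5}\ \big|\ X\big)\le\varepsilon^{-2}R^{-1/5}.\tag{5}$$
Implied constants below depend only on $\varepsilon$.

*Part (a).* Put $t_\ell=\lfloor R/(1-\varepsilon)\rfloor$. Consider the event that the last revision of stage $\ell-1$ is not low, while one of the first $3^\ell-1$ revisions of stage $\ell$ is low. Its probability tends to one, because $(1-1/\ell)^{3^\ell-1}\to0$.

Fix $X$ in this event. Let $r=R(1-2^{-k})$ be the first low revision point of stage $\ell$, and let $d=R\,2^{-k-1}\ge R^{2/3}$. Then $R=r+2d$, and the next revision point is $r+d$. We have $S_1(n)>c$ for $R^{1/3}\le n<r$, and $S_1(n)<c$ for $r\le n<r+d$. Hence
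$$t_\ell-\bar\tau_r=\frac{2d}{1-\varepsilon}+O(R^{1/3}),\qquad
\bar\tau_{r+d}-t_\ell=\Big(\frac1\varepsilon-\frac2{1-\varepsilon}\Big)d+O(R^{1/3}).$$

Since $\varepsilon<1/3$ and $d\ge R^{2/3}$, both quantities exceed $R^{3/5}$ for large $\ell$. By (5), with conditional probability at least $1-2\varepsilon^{-2}R^{-1/5}$ we have $\tau_r\le t_\ell<\tau_{r+d}$, and then $g_{t_\ell}=2$. Thus $P(g_{t_\ell}=2)\to1$ and $P(a_{t_\ell}=1)\to\varepsilon$.

*Part (b).* Since $\sum1/\ell=\infty$, the second Borel–Cantelli lemma shows that almost surely the last revision of stage $\ell-1$ is low for infinitely many $\ell$. Every $\tau_n$ is finite, so action 2 is the favorite infinitely often.

For these $\ell$, put $n=R/2$. Then $S_1(j)<c$ for $R^{1/3}\le j<n$, so $\bar\tau_n=n/\varepsilon+O(R^{1/3})$. The bounds in (5) are summable over $\ell$. By the first Borel–Cantelli lemma, almost surely $N_1(\tau_n)/\tau_n=n/\tau_n\to\varepsilon$ along these $\ell$. ■

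**Proof of Proposition 4.2.** It suffices to show that $\alpha_i(t)\to E_i$ for each $i$, almost surely in (a) and in probability in (b). This is trivial if $D=0$, so let $D>0$ and fix $\delta>0$. Action $i$ goes unplayed in $s$ given consecutive periods with probability at most $(1-q)^s$. Hence $N_i(t)\to\infty$ almost surely.

*Part (a).* The initial assessment contributes at most $D\lambda_n^*$ to the error. Applying Theorem 6.1 below to the other terms gives
$$P\big(|S_i(n)-E_i|\ge\delta+D\lambda_n^*\big)\le2\exp\big(-\delta^2/(2D^2\lambda_n^*)\big).$$
These bounds are summable when $\lambda_n^*\log n\to0$. So $S_i(n)\to E_i$ almost surely, and the same holds for $\alpha_i(t)$.

*Part (b).* Fix $t$. For $1\le s\le t$, let $K_s$ count the plays of $i$ in periods $t-s,\dots,t-1$, and let $W_s$ be their total payoff minus $K_sE_i$.

For fixed $s$, the variable $W_s$ is a sum of $s$ martingale differences bounded by $D$. Likewise, $K_s$ is a sum of $s$ martingale differences bounded by 1, plus conditional probabilities that total at least $qs$. Theorem 6.1 gives a $\beta>0$, independent of $s$ and $t$, with
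$$P(|W_s|>\delta K_s)\le P(K_s<qs/2)+P(|W_s|>\delta qs/2)\le4e^{-\beta s}.$$
Fix an integer $h$, and note that $|W_s|\le Dh$ for $s\le h$. Outside an event of probability at most $4\sum_{s>h}e^{-\beta s}$, we then have $|W_s|\le\delta K_s+Dh$ for all $s\le t$.

Suppose this holds and $n=N_i(t)\ge1$. Let $Z_k$ be the sum of the last $k$ payoffs of $i$ minus $kE_i$. Since $K_s$ takes every value from 1 to $n$, we have $|Z_k|\le\delta k+Dh$ for all $k\le n$.

Put $b_k=\lambda_{n,k-1}-\lambda_{nk}$ for $1\le k<n$, and $b_n=\lambda_{n,n-1}$. These numbers are nonnegative, with $\sum b_k=\lambda_{n0}$ and $\sum kb_k\le1$. Summation by parts yields
$$|\alpha_i(t)-E_i|=\Big|\lambda_{nn}(\alpha_i(0)-E_i)+\sum_{k=1}^nb_kZ_k\Big|\le\delta+D(h+1)\lambda_n^*.$$
As $\lambda^*_{N_i(t)}\to0$ almost surely,
$$\limsup_{t\to\infty}P(|\alpha_i(t)-E_i|>2\delta)\le4\sum_{s>h}e^{-\beta s}.$$
Letting $h\to\infty$ completes the proof. ■

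### 6.2 A tail inequality

The following result is used only in Proposition 4.2.

**Theorem 6.1 (Hoeffding, 1963; Azuma, 1967)** *Let $Y_1,\dots,Y_s$ be martingale differences with $|Y_j|\le c_j$ for constants $c_j$. Then, for every $x>0$,*
$$P\Big(\Big|\sum_jY_j\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_jc_j^2}\Big).$$
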